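# Convex Joint Design of Coordinates and Gains for Optimal Interval Observers of Bounded Jacobian Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study interval observers for discrete-time (DT) and continuous-time (CT) systems with bounded noise, whose nonlinear dynamics and outputs have Jacobians in known boxes. Existing $L_1$ and $\mathcal H_\infty$ designs optimize the gains after fixing a coordinate transformation and a decomposition of the nonlinearity. We optimize these choices together, over all time-invariant observers obtained by lifting the state linearly, to any dimension, and applying interval arithmetic. The values of a sequence of linear programs ($L_1$) or semidefinite programs ($\mathcal H_\infty$) converge to the infimal gain in this class. The programs are eventually feasible exactly when a detectability-type condition holds. Given the same Jacobian information, the limit is at most the gain certified by the mixed-integer design of Khajenejad, Pati and Yong, and it can be finite when that design is infeasible after every invertible linear transformation. If the noise acts in all state and output directions, we also obtain the least asymptotic width among estimators that enclose the nonlinear remainders in the boxes given by the global Jacobian bounds. For a fixed plant and noise bound, this width is reached within a factor $1+\varepsilon$ with order $O(\log\frac1\varepsilon)$ in DT and $O(\frac1\varepsilon\log\frac1\varepsilon)$ in CT.

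## 1 Introduction

An interval observer returns guaranteed lower and upper bounds on the state of an uncertain system. The width of these bounds, and even their boundedness, depends on the coordinates in which they are propagated. For nonlinear plants the dependence is severe: a wide interval enlarges the enclosure of the nonlinearity, which widens the next interval. This paper treats the coordinates as design variables, in one framework for DT and CT systems.

### 1.1 Literature Review

Interval observers for bounded Jacobian systems were synthesized in [2, 3, 4]. The closest work is that of Khajenejad, Pati and Yong [1]. Their Theorem 2 minimizes the $L_1$ or $\mathcal H_\infty$ gain of a comparison system over three gain matrices. The programs are mixed-integer, and also bilinear in CT with measurement noise. The decomposition and the coordinates are chosen beforehand, and [1] leaves open both the best decomposition and the joint design of coordinates and gains. Removing integer variables in fixed coordinates is not new. The required epigraph argument appears in [5, Lemma 4], and efficient $L_1$ and $\mathcal H_\infty$ designs are the subject of [6].

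Constant square transformations can fail even for linear plants, which led to time-varying ones [7]. Zhu, Pati and Yong [8] showed that a constant non-square transformation exists for every detectable linear plant. They select the gain before the transformation and leave nonlinear plants to future work. The zonotopic method of [9] for bounded Jacobian systems also selects its gain first.

Several of our tools come from linear theory: optimal peak-to-peak filtering [10, 11], finite-window enclosures [5], optimization over system responses [12], and Euler approximation in $L_1$ design [13]. Our stability test is of the spectral radius type in [14]. In feedback control, synthesis under that test calls for global optimization [15]. Here it is convex because the rows of an estimator can be chosen independently, a feature also used in [16, 17].

We obtain the following results for nonlinear plants with nonlinear, noisy outputs.

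- A *chain* of first-order filters has an exact convex design, in which the transformation is a variable (Theorem 2).
- Chains approach the performance of every linearly lifted interval-arithmetic observer (Theorem 3). Given the same Jacobian information, this class is at least as good as the designs of [1] (Proposition 3).
- A stable lifted observer exists if and only if the plant is *box-detectable* (Theorem 4).
- Under a rank condition on the noise, chains approach, at an explicit rate, the best width of any *box-based* estimator, including nonlinear and time-varying ones (Theorem 5).

We do not claim optimality among estimators that use more about the nonlinearity than its box enclosures (Remark 3).

## 2 Preliminaries

*Notation.* Inequalities, absolute values, infima and lower limits of vectors and matrices are entrywise. We write $(a,b)$ for a stacked column vector, $\mathbf 1$ for the vector of ones, $\rho(\cdot)$ for the spectral radius, and $\|\cdot\|_p$ for vector and induced norms. A matrix is Metzler if its off-diagonal entries are nonnegative. The symbol $x_t^+$ means $x_{t+1}$ in DT and $\dot x_t$ in CT. In CT, signals are measurable and locally bounded, and differential relations hold almost everywhere.

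**Proposition 1 (Positive Systems, see [18]).** *A Metzler matrix $H$ is Hurwitz if and only if $H\zeta<0$ for some $\zeta>0$, and then $-H^{-1}\ge0$. In particular, $P\ge0$ has $\rho(P)<1$ if and only if $P\zeta<\zeta$ for some $\zeta>0$. A stable positive linear system with static gain $K$ has $L_1$ gain $\|K\|_1$ and $\mathcal H_\infty$ gain $\|K\|_2$.*

**Proposition 2 (Minimax).** *Let $H(U,\theta)$ be convex in $U$ on a convex set, and concave and continuous in $\theta$ on a simplex. If every $\theta$ admits a $U$ with $H(U,\theta)<0$, then one $U$ works for all $\theta$.*

*Proof.* By compactness, finitely many $U_r$ satisfy $\max_\theta\min_rH(U_r,\theta)<0$. The minimax theorem [19] gives convex weights $\lambda_r$ with $\sum_r\lambda_rH(U_r,\theta)<0$ for all $\theta$. Take $U=\sum_r\lambda_rU_r$. ∎

## 3 Problem Formulation

***System Dynamics.*** Consider
$$x_t^+=f(t,x_t,d_t),\qquad y_t=h(t,x_t,d_t),\tag{1}$$
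with $x_t\in\mathbb R^n$ and $y_t\in\mathbb R^l$. The noise $d_t\in\mathbb R^m$ lies in a known box with midpoint $\hat d$ and width $\delta$. The initial state lies in a known box with midpoint $\hat x_0$ and width $\delta_0$. Known inputs enter through $t$. The model of [1] has $d=(w,v)$ entering additively.

**Assumption 1 (Bounded Jacobians).** The maps $f,h$ are known. There are known matrices $\mathbf A=[A\ \ W]$, $\mathbf C=[C\ \ V]$ and $R_f,R_h\ge0$ such that, with $\chi=(x,d)$, the remainders $\phi=f-\mathbf A\chi$ and $\psi=h-\mathbf C\chi$ satisfy
$$|\phi(t,\chi)-\phi(t,\chi')|\le R_f|\chi-\chi'|,\qquad|\psi(t,\chi)-\psi(t,\chi')|\le R_h|\chi-\chi'|.\tag{2}$$

This holds when the Jacobians lie in $\mathbf A\pm R_f$ and $\mathbf C\pm R_h$. Bounds known on a box containing the trajectories extend globally if the arguments of $\phi,\psi$ are clipped to that box. A superscript $x$, as in $R_f^x$, selects the first $n$ columns.

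**Definition 1 (Framers and Gains).** Signals $\underline x_t,\overline x_t$ are *correct framers* if $\underline x_t\le x_t\le\overline x_t$ on every admissible trajectory. The *framer error* is $e_t=\overline x_t-\underline x_t$. For a fixed weight matrix $\Lambda\ge0$, the $L_1$ and $\mathcal H_\infty$ gains are those of the error system from $\delta$ to $\Lambda e$. They are indexed by $p=1$ and $p=2$. In [1], $\Lambda=I$.

**Problem 1 (Joint Optimal Design).** Find coordinates and gains for which the framers are correct, the framer error is input-to-state stable (ISS), and the $L_1$ or $\mathcal H_\infty$ gain is arbitrarily close to its infimum over the class in Section 4.1.

## 4 Proposed Interval Observer

### 4.1 Observer Structure and Framer Property

**Definition 2 (Lifted Design).** Let $\nu\ge n$ and $G=[I_n\ \ 0]\in\mathbb R^{n\times\nu}$. A *lifted design* consists of $S\in\mathbb R^{\nu\times n}$ with $GS=I$, a diagonal 0–1 matrix $J$, and matrices $F,L$ such that, with $\bar J=I-J$,
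$$JSA+\bar JS=FS+LC.\tag{3}$$
Row $i$ is *dynamic* if $J_{ii}=1$ and *algebraic* otherwise.

**Lemma 1 (Lifted Representation).** *Along (1), $z=Sx$ satisfies*
$$Jz^++\bar Jz=Fz+Ly+(JSW-LV)d+JS\phi(t,Gz,d)-L\psi(t,Gz,d).\tag{4}$$

*Proof.* The left side equals $(JSA+\bar JS)x+JS(Wd+\phi)$. Use (3) and $Cx=y-Vd-\psi$. ∎

#### 4.1.1 Construction of the Framers

Let $|F|^*=|F|$, except that in CT the diagonal entries of dynamic rows keep their signs. Put
$$[\bar P\ \ \bar M]=|JS|R_f+|L|R_h+[\,0\ \ \ |JSW-LV|\,],\qquad\mathcal F=|F|^*+\bar PG.$$
The observer is
$$\begin{aligned}
J\hat z^++\bar J\hat z&=F\hat z+Ly+(JSW-LV)\hat d+JS\phi(t,G\hat z,\hat d)-L\psi(t,G\hat z,\hat d),\\
J\eta^++\bar J\eta&=\mathcal F\eta+\bar M\delta,\\
\underline x&=G(\hat z-\eta/2),\qquad\overline x=G(\hat z+\eta/2),
\end{aligned}\tag{5}$$
with $J\hat z_0=JS\hat x_0$ and $J\eta_0=|JS|\delta_0$. Thus $e=G\eta$.

Let $E=I$ in DT and $E=\bar J$ in CT. We call the design *stable* if $\mathcal F\zeta<E\zeta$ for some $\zeta>0$. Its *static gain* is then
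$$K=G(E-\mathcal F)^{-1}\bar M\ge0.$$

**Theorem 1 (Correctness).** *Under Assumption 1, the observer (5) of a stable lifted design is well posed and correct. Its framer error is ISS, converges exponentially to $K\delta$, and has gain $\|\Lambda K\|_p$ for $p=1,2$.*

*Proof.* Index the dynamic rows by 1 and the algebraic rows by 2. Stability gives $\mathcal F_{22}\zeta_2<\zeta_2$. By (2), the algebraic equations for $\hat z_2$ form a contraction in the maximum norm weighted by $\zeta_2$. Their solution is unique and globally Lipschitz in $\hat z_1$, so (5) is well posed.

Let $r=2|z-\hat z|$. Subtracting (5) from (4) and using (2) gives
$$Jr^++\bar Jr\le\mathcal Fr+\bar M\delta.$$
In CT, the diagonal signs are kept because $\frac{d}{dt}|s|=\operatorname{sgn}(s)\dot s$ almost everywhere. Hence
$$r_2\le(I-\mathcal F_{22})^{-1}(\mathcal F_{21}r_1+\bar M_2\delta),\qquad r_1^+\le\mathcal F'r_1+M'\delta,$$
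where $[\mathcal F'\ \ M']=[\mathcal F_{11}\ \ \bar M_1]+\mathcal F_{12}(I-\mathcal F_{22})^{-1}[\mathcal F_{21}\ \ \bar M_2]$. The vector $\eta$ satisfies both relations with equality. Since $\mathcal F'$ is nonnegative in DT and Metzler in CT, the comparison principle gives $r\le\eta$. This is correctness.

Finally, $(I-\mathcal F_{22})^{-1}\mathcal F_{21}\zeta_1\le\zeta_2$. So $\mathcal F'\zeta_1<\zeta_1$ in DT and $\mathcal F'\zeta_1<0$ in CT. The error system is therefore a stable positive system, and Proposition 1 applies. ∎

### 4.2 $L_1$ or $\mathcal H_\infty$-Robust Observer Design

The product $FS$ makes (3) bilinear. We now fix the part of $F$ that multiplies the unknown rows of $S$ to be a shift. Section 4.3 shows that this loses nothing in the limit.

#### 4.2.1 Error Dynamics

Fix a length $k\ge1$ and a step $\tau>0$, with $\tau=1$ in DT. Let $\mathbf I=[I_n\ \ 0]\in\mathbb R^{n\times(n+m)}$, and define

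- in DT, $\mathbf A_\tau=\mathbf A$ and $s_t^\sharp=s_{t+1}$;
- in CT, $\mathbf A_\tau=\mathbf I+\tau\mathbf A$ and $s^\sharp=s+\tau\dot s$.

Write $A_\tau=\mathbf A_\tau^x$. Take arbitrary $X_1,\dots,X_k\in\mathbb R^{n\times n}$ and $Y_0,\dots,Y_k\in\mathbb R^{n\times l}$, and set $X_0=X_{k+1}=0$. For diagonal $Q\succ0$, define
$$\begin{gathered}
\Theta_0=(Q-X_1)\mathbf I-Y_0\mathbf C,\qquad\Theta_j=X_j\mathbf A_\tau-X_{j+1}\mathbf I-Y_j\mathbf C\quad(1\le j\le k),\\
\Pi_j=|\Theta_j|+\tau|X_j|R_f+|Y_j|R_h,\qquad\Pi(Q,X,Y)=\sum_{j=0}^k\Pi_j.
\end{gathered}\tag{6}$$
Each entry of $\Pi$ is convex in $(Q,X,Y)$. Unless $Q$ is displayed, it equals $I$. With $[P\ \ M]=\Pi(I,X,Y)$,
$$\Pi(Q,QX,QY)=Q\,[P\ \ M].\tag{7}$$
Row $i$ of $[P\ \ M]$ depends only on the $i$-th rows of the $X_j$ and $Y_j$.

The *$(k,\tau)$-chain* has the algebraic block $z^0=x$ and the dynamic blocks $z^j=X_jx$. The relations
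$$I=\Theta_0^x+X_1+Y_0C,\qquad X_jA_\tau=\Theta_j^x+X_{j+1}+Y_jC$$
are the block rows of (3). In CT, one first subtracts $X_j$ from the second relation and divides by $\tau$. So a chain is a lifted design. With
$$g_j(x)=\Theta_j(x,\hat d)+\tau X_j\phi(t,x,\hat d)-Y_j\psi(t,x,\hat d),$$
its observer reads
$$\begin{aligned}
\hat z^0&=\hat z^1+Y_0y+g_0(\hat z^0),&e&=\eta^1+\Pi_0(e,\delta),\\
(\hat z^j)^\sharp&=\hat z^{j+1}+Y_jy+g_j(\hat z^0),\qquad&(\eta^j)^\sharp&=\eta^{j+1}+\Pi_j(e,\delta),
\end{aligned}\tag{8}$$
where $\hat z^{k+1}=\eta^{k+1}=0$. Its order is $2kn$.

**Lemma 2 (Stability of a Chain).** *A chain is stable if and only if $\rho(P)<1$, and then $K=(I-P)^{-1}M$. In particular, $Pe+M\delta<e$ with $e,\delta\ge0$ implies stability and $K\delta<e$.*

*Proof.* The inequality $\mathcal F\zeta<E\zeta$ reads $\zeta^j>\zeta^{j+1}+\Pi_j^x\zeta^0$ for $0\le j\le k$, with $\zeta^{k+1}=0$. Summing gives $P\zeta^0<\zeta^0$. Conversely, given such a $\zeta^0>0$, define $\zeta^k,\dots,\zeta^1$ from these inequalities with a small positive slack. Summing the steady-state equations in (8) gives $e=Pe+M\delta$. The last claim follows from Proposition 1. ∎

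#### 4.2.2 Observer Design

Let $e^{k,\tau}(\delta)$ be the entrywise infimum of $K\delta$ over stable $(k,\tau)$-chains. The design variables are a diagonal $Q\succ0$ and matrices $\tilde X_j,\tilde Y_j,\tilde P,\tilde M$, subject to
$$[\tilde P\ \ \tilde M]\ge\Pi(Q,\tilde X,\tilde Y).\tag{9}$$
All absolute values in (9) have nonnegative coefficients. Replacing each $|Z|$ by a variable $Z'$ with $-Z'\le Z\le Z'$ therefore turns (9) into equivalent linear inequalities. The performance constraints are
$$p=1:\qquad\mathbf 1^\top\Lambda+\mathbf 1^\top(\tilde P-Q)<0,\qquad\mathbf 1^\top\tilde M<\gamma\mathbf 1^\top,\tag{10}$$
$$p=2:\qquad\begin{bmatrix}\Lambda^\top\Lambda+\tilde P+\tilde P^\top-2Q&\tilde M\\ \tilde M^\top&-\gamma^2I\end{bmatrix}\prec0.\tag{11}$$
Minimizing $\gamma^p$ is a linear program (LP) for $p=1$ and a semidefinite program (SDP) for $p=2$. Let $\gamma_p(k,\tau)$ be the infimal $\gamma$, with value $\infty$ if the program is infeasible.

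**Theorem 2 (Convex $L_1$ or $\mathcal H_\infty$ Design).** *Let Assumption 1 hold. Fix $(k,\tau)$, $p\in\{1,2\}$ and $\gamma>0$. The following are equivalent.*

*(a) Constraint (9) is feasible together with (10) if $p=1$, or with (11) if $p=2$.*

*(b) Some stable $(k,\tau)$-chain has $\|\Lambda K\|_p<\gamma$.*

*(c) A stable $(k,\tau)$-chain exists, and $\|\Lambda e^{k,\tau}(\delta)\|_p<\gamma\|\delta\|_p$ for all nonzero $\delta\ge0$.*

*A chain as in (b) is $X_j=Q^{-1}\tilde X_j$, $Y_j=Q^{-1}\tilde Y_j$.*

*Moreover, if a stable $(k,\tau)$-chain exists and $\delta\ge0$, then the LP*
$$\inf\ \mathbf 1^\top\tilde M\delta\quad\text{subject to (9) and }\ \mathbf 1^\top(I+\tilde P-Q)\le0\tag{12}$$
*has value $\mathbf 1^\top e^{k,\tau}(\delta)$. Each $\varepsilon$-optimal point gives a stable chain with $K\delta\le e^{k,\tau}(\delta)+\varepsilon\mathbf 1$.*

*Proof.* For $U=(Q,\tilde X,\tilde Y)$ and $(e,\delta)\ge0$, put
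$$H(U;e,\delta)=\|\Lambda e\|_p^p-\gamma^p\|\delta\|_p^p+s(e)^\top\big(\Pi(U)(e,\delta)-Qe\big),$$
where $s(e)=\mathbf 1$ for $p=1$ and $s(e)=2e$ for $p=2$. Statement (a) holds if and only if some $U$ makes $H<0$ at every nonzero $(e,\delta)\ge0$. For $p=2$, this uses that the largest eigenvalue of a symmetric Metzler matrix has a nonnegative eigenvector.

**(a)⇒(b).** By (7), the stated chain has $\Pi(U)=Q[P\ \ M]$. If $\rho(P)\ge1$, a Perron vector $e$ gives $H(U;e,0)\ge0$, which is impossible. So the chain is stable. Taking $e=K\delta$ gives $\|\Lambda K\delta\|_p<\gamma\|\delta\|_p$ for all nonzero $\delta\ge0$. Since $\Lambda K\ge0$, its norm is attained at such a $\delta$.

**(b)⇒(c).** We have $0\le e^{k,\tau}(\delta)\le K\delta$.

**(c)⇒(a).** Fix a nonzero $(e,\delta)\ge0$. There are two cases.

- Some stable chain has $(Pe+M\delta)_i<e_i$ for some $i$. Then $s(e)_i>0$, and $U=(Q,QX,QY)$ gives $H<0$ once $Q_{ii}$ is large, the other entries of $Q$ being fixed.
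- Every stable chain has $e\le Pe+M\delta$, hence $e\le K\delta$. Then $\delta\ne0$ and $e\le e^{k,\tau}(\delta)$. By (c), the first two terms of $H$ have a negative sum, so every sufficiently small $U$ gives $H<0$.

Let $\theta$ be the entrywise $p$-th power of $(e,\delta)$, normalized to the unit simplex. The function $H$ is convex in $U$. For $p=1$ it is linear in $\theta$. For $p=2$ it is a linear function of $\theta$ plus nonnegative multiples of the concave functions $\sqrt{\theta_i\theta_j}$. Proposition 2 gives (a).

**Program (12).** We first show that one chain approaches all entries of $e^{k,\tau}(\delta)$. Take $n$ stable chains, the $r$-th nearly optimal in entry $r$. For small $\epsilon>0$, the vector $e^{(r)}=K_r\delta+\epsilon(I-P_r)^{-1}\mathbf 1$ satisfies $P_re^{(r)}+M_r\delta<e^{(r)}$. Let $e=\min_re^{(r)}$. Build a new chain by copying row $i$ from a chain that attains this minimum in entry $i$. Then $Pe+M\delta<e$, so the new chain is stable and $K\delta<e$.

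Now let $q=Q\mathbf 1$. Feasibility in (12) implies $q^\top(I-P)\ge\mathbf 1^\top$. Hence the chain is stable, and its cost is at least $\mathbf 1^\top K\delta$. Every stable chain attains that cost, with $q^\top=\mathbf 1^\top(I-P)^{-1}$. This gives the value of (12). The entrywise bound follows because $K\delta\ge e^{k,\tau}(\delta)$. ∎

**Remark 1 (Size and Implementation).** The programs have $O(kn(n+m+l))$ variables and linear inequalities. The matrix in (11) has size $n+m$ for every $k$. The first equation of (8) is implicit in $\hat z^0$. It is linear when $h$ is affine and a contraction in general. It can be made explicit, at a possible loss of performance, by requiring $\tilde X_1+\tilde Y_0C=Q$ and setting to zero the columns of $\tilde Y_0$ that belong to nonlinear outputs.

### 4.3 Coordinate Transformation

Let $\gamma_p^*$ and $e^*(\delta)$ be the infima of $\|\Lambda K\|_p$ and $K\delta$ over all stable lifted designs, of all dimensions. *Refinement* means $k\to\infty$ in DT, and $\tau\to0$ with $k\tau\to\infty$ in CT.

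**Theorem 3 (Optimality over All Lifted Designs).** *Let Assumption 1 hold.*

*(i) For every stable lifted design with static gain $K$, there are $\alpha,c,t_0,\tau_0>0$ with the following property. Whenever $k\tau\ge t_0$, and $\tau\le\tau_0$ in CT, some stable $(k,\tau)$-chain has static gain at most $K+c\exp(-\alpha k\tau)\mathbf 1\mathbf 1^\top$.*

*(ii) Under refinement, $\gamma_p(k,\tau)\to\gamma_p^*$ and $e^{k,\tau}(\delta)\to e^*(\delta)$.*

*(iii) If a stable lifted design exists, then $\gamma_p^*=\sup_{\delta>0}\|\Lambda e^*(\delta)\|_p/\|\delta\|_p$.*

*Proof.* **(i)** Put $D_\tau=\tau J+\bar J$. Let $F_\tau=F$ in DT. In CT, let $F_\tau=J+D_\tau F$ and require $\tau\max_i|F_{ii}|\le1$. In both cases,
$$JSA_\tau+(\bar J-F_\tau)S=D_\tau LC,\qquad I-|F_\tau|=D_\tau(E-|F|^*).\tag{13}$$
Let $\zeta$ certify stability. Since $|F|^*\le\mathcal F$, we have $|F_\tau|\zeta<\zeta$.

With $\Delta(\lambda)=\lambda J+\bar J$, the series
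$$\sum_{j\ge0}\Psi_j\lambda^j=G\sum_{i\ge0}\big(\Delta(\lambda)F_\tau\big)^i\Delta(\lambda)$$
therefore converges absolutely for $|\lambda|\le1$. Its product with $\lambda^{-1}J+\bar J-F_\tau$ is $G$. Comparing coefficients gives
$$\Psi_0J=0,\qquad\Psi_1J=G+\Psi_0(F_\tau-\bar J),\qquad\Psi_{j+1}J=\Psi_j(F_\tau-\bar J)\quad(j\ge1).\tag{14}$$
Define $\bar\Psi_j\ge|\Psi_j|$ by the same series with $|F_\tau|$ in place of $F_\tau$. Evaluating it at $\lambda=1$ and using (13),
$$\sum_{j\ge0}|\Psi_j|D_\tau\le\Xi:=G(E-|F|^*)^{-1}.$$

Choose the chain $X_j=\Psi_jJS$, $Y_j=\Psi_jD_\tau L$ for $j\le k$. Multiplying the first identity in (13) by $\Psi_j$ and using (14) gives $\Theta_j^x=0$ for $j<k$, and $\Theta_k^x=\Psi_{k+1}JS$. The noise columns of $\Theta_j$ equal $\Psi_jD_\tau(JSW-LV)$, and $\tau X_j=\Psi_jD_\tau JS$. Hence
$$P\le\Xi\bar P+|\Psi_{k+1}JS|,\qquad M\le\Xi\bar M.\tag{15}$$

To bound the tail, choose $\alpha>0$ with $(E-|F|^*)\zeta\ge\alpha J\zeta$, small enough that $\alpha\tau\le1$ for all $\tau$ considered. By (13),
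$$(|F_\tau|-\bar J)\zeta\le(1-\alpha\tau)J\zeta.$$
The analogue of (14) for $\bar\Psi_j$ then yields $\bar\Psi_{k+1}J\zeta\le(1-\alpha\tau)^kG\zeta$. So the tail in (15) is $O(\exp(-\alpha k\tau))$, uniformly in $\tau$.

Finally, $(E-|F|^*)\zeta>\bar PG\zeta$ implies $G\zeta>\Xi\bar PG\zeta$, so $\rho(\Xi\bar P)<1$. The steady-state equation gives $K=(I-\Xi\bar P)^{-1}\Xi\bar M$. Now (15) and Lemma 2 prove (i).

**(ii)** Chains are lifted designs, so this follows from (i) and Theorem 2.

**(iii)** Clearly $\gamma_p^*$ is at least the supremum. Let $\gamma$ exceed the supremum, and let $\delta\ge0$ with $\|\delta\|_p=1$. Since $e^*(\delta)\le e^*(\delta+\epsilon\mathbf 1)$ for all $\epsilon>0$, we have $\|\Lambda e^*(\delta)\|_p<\gamma$. By (ii) and (12), one stable design has $\|\Lambda K\delta\|_p<\gamma$.

By compactness, finitely many designs cover all such $\delta$ with a uniform margin. Part (i) replaces them by chains with a common $(k,\tau)$. Statement (c) of Theorem 2 then holds, so $\gamma_p^*<\gamma$. ∎

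We next compare with [1]. That design splits the noise-free maps as $A_\circ x+\phi_\circ$ and $C_\circ x+\psi_\circ$, and uses gains $T,N,L_\circ$ with $T+NC_\circ=I$. If $N\ne0$ and $\psi_\circ\not\equiv0$, it also needs Jacobian bounds for $\psi_\circ^+$, the next value or time derivative of $\psi_\circ(x_t)$, which it splits with linear part $A_2x+W_2d$. Its comparison system has the matrices
$$\begin{aligned}
\tilde A&=|M_x|^*+|T|F_\phi+|L_\circ|F_\psi+|N|F_\rho^x,\qquad M_x=TA_\circ-L_\circ C_\circ-NA_2,\\
\tilde B&=|TW-NW_2|+|N|F_\rho^w+|L_\circ V|+(\sigma I+|M_x|-|M_x|^*)|NV|.
\end{aligned}$$
Here $\sigma=1$ in DT and $\sigma=0$ in CT, and noise matrices are padded to act on $d=(w,v)$. We omit the columns for the known input, which can only lower the gain. Each slope matrix is at least the Jacobian radius plus the distance from the chosen linear part to the Jacobian midpoint. For example, $F_\phi\ge R_f^x+|A-A_\circ|$.

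To use the same information about $\psi_\circ^+$, define the *augmented plant*. Its state is $(x,s)$, with $s=\psi_\circ(x)$ and $s^+=\psi_\circ^+$. Up to known terms, its outputs are $y=C_\circ x+s+Vd$ and $0=s-\psi_\circ(x)$. It has the form (1), and $\Lambda=[I\ \ 0]$ selects the error in $x$.

**Proposition 3 (Comparison with Earlier Designs).**

*(i) Suppose a design of [1] has stable $\tilde A$. Then some stable lifted design has static gain at most $(\sigma I-\tilde A)^{-1}\tilde B$ in the $x$-entries. It is a design for (1) if $N=0$, or if $h$ is affine and $\psi_\circ\equiv0$. Otherwise it is a design for the augmented plant.*

*(ii) Let $G_0S_0=I$, with $S_0$ possibly non-square. Give the transformed plant $S_0f(t,G_0z,d)$, $h(t,G_0z,d)$ the Jacobian boxes implied by (2), whose radii are $|S_0|R_f\operatorname{diag}(|G_0|,I)$ and $R_h\operatorname{diag}(|G_0|,I)$. Every stable lifted design for it, with static gain $K_0$, yields one for (1) with static gain at most $|G_0|K_0$.*

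*Proof.* **(i)** In the first two cases, take $x$ algebraic and $\xi=Tx$ dynamic. The rows of (3) are
$$I=T+NC,\qquad TA=\Gamma+M_xT+(M_xN+L_\circ)C,$$
where $\Gamma=T(A-A_\circ)-L_\circ(C-C_\circ)$.

In the last case, take $x,s$ algebraic and $\xi=Tx-Ns$ dynamic. Subtract $N(A_2^c-A_2)$ from $\Gamma$, where $A_2^c$ is the midpoint of the $x$-Jacobian box of $\psi_\circ^+$. Direct substitution verifies (3) for
$$F=\begin{bmatrix}0&0&I\\C-C_\circ&0&0\\ \Gamma&0&M_x\end{bmatrix},\qquad L=\begin{bmatrix}N&0\\0&I\\M_xN+L_\circ&-L_\circ\end{bmatrix}.$$
The width of $s$ enters no right-hand side of (5).

In all cases the widths satisfy $e_x=\eta_\xi+|NV|\delta$ and, coefficient by coefficient,
$$\eta_\xi^+\le|M_x|^*\eta_\xi+(\tilde A-|M_x|^*)e_x+\big(\tilde B-(\sigma I-|M_x|^*)|NV|\big)\delta.$$
Let $\tilde A\zeta<\sigma\zeta$ with $\zeta>0$. Stability is certified by $\zeta$ on $\xi$, by $(1+\epsilon)\zeta$ on $x$ with $\epsilon$ small, and by a large vector on $s$. In steady state, eliminating $\eta_\xi$ gives $(\sigma I-\tilde A)e_x\le\tilde B\delta$, which proves the bound.

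**(ii)** Multiply the given identity (3) on the right by $S_0$, and prepend the algebraic row $x=G_0(S_0x)$. The width of $x$ is then $|G_0|$ times the width of $S_0x$. After this substitution, $|JSS_0|\le|JS||S_0|$ shows that every coefficient of the width equations is at most the corresponding given one. Stability and the gain bound follow from Proposition 1. ∎

**Remark 2 (Decompositions and Coordinates).** By Theorem 3 and Proposition 3, no decomposition, gain or transformation in [1] certifies a gain below the limit of our programs, given the same Jacobian information. Only the midpoint decomposition is needed. If sharper Jacobian boxes are known in other coordinates, the programs can be run in those coordinates.

### 4.4 Existence and Performance Limits

Both results of this section rest on the dual of the chain design.

**Lemma 3 (Duality).** *Fix $(k,\tau)$, $(e,\delta)\ge0$ and $i$. The minimum of $(Pe+M\delta)_i$ over all chains equals the maximum of $\xi_i^0$ over sequences $\chi^j=(\xi^j,\omega^j)$, $0\le j\le k$, such that*
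$$|\chi^j|\le(e,\delta),\qquad|\mathbf C\chi^j|\le R_h(e,\delta),\qquad|\xi^{j-1}-\mathbf A_\tau\chi^j|\le\tau R_f(e,\delta),\tag{16}$$
*where the last constraint is imposed for $j\ge1$.*

*Proof.* Telescoping (6) gives
$$\xi^0=\sum_{j=0}^k\big(\Theta_j\chi^j+Y_j\mathbf C\chi^j\big)+\sum_{j=1}^kX_j\big(\xi^{j-1}-\mathbf A_\tau\chi^j\big).$$
Treat $\mathbf C\chi^j$ and $\xi^{j-1}-\mathbf A_\tau\chi^j$ as separate box-constrained variables, with the $i$-th rows of $Y_j$ and $X_j$ as multipliers of their defining equations. Row $i$ of the right side is then the Lagrangian. Its maximum over the boxes is $(Pe+M\delta)_i$. The primal LP is feasible and bounded, so strong duality applies. ∎

**Definition 3 (Box Detectability).** A nonzero $e\ge0$ is *persistent* if, for every $i$, there is a signal $(\xi_t)_{t\le0}$, Lipschitz in CT, with $(\xi_0)_i=e_i$ and
$$|\xi_t|\le e,\qquad|C\xi_t|\le R_h^xe\quad(t\le0),\qquad|\xi_t^+-A\xi_t|\le R_f^xe\quad(t<0).$$
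The plant is *box-detectable* if no vector is persistent.

**Theorem 4 (Existence).** *Under Assumption 1, a stable lifted design exists if and only if the plant is box-detectable. In that case $\gamma_p(k,\tau)<\infty$ for all sufficiently refined $(k,\tau)$.*

*Proof.* By Theorem 3(i), it suffices to consider chains.

Let $e$ be persistent, and fix $i$ and its signal. In DT, put $\xi^j=\xi_{-j}$. In CT, put $\xi^j=(\mathcal A^j\xi)_0$, where
$$(\mathcal A\xi)_t=\tau^{-1}\int_0^\infty\exp(-s/\tau)\,\xi_{t-s}\,ds.$$
This average preserves box constraints, commutes with differentiation, and satisfies $(\mathcal A\xi)^\sharp=\xi$. In both cases (16) holds with $\delta=0$. Lemma 3 gives $Pe\ge e$ for every chain, so no chain is stable.

Conversely, suppose no chain is stable, and fix $(k,\tau)$. We claim that some $e$ in the unit simplex has $Pe\ge e$ for all $(k,\tau)$-chains. Otherwise, scaling one row as in Theorem 2 gives, for each $e$, a $U$ with $\mathbf 1^\top(\Pi(U)^x-Q)e<0$. Proposition 2 gives one $U$ for all $e$. By (7), its chain satisfies $q^\top P<q^\top$ with $q=Q\mathbf 1$, and is stable. This proves the claim.

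For this $e$ and each $i$, Lemma 3 gives a solution of (16) with $\delta=0$ and $\xi_i^0=e_i$. Place $\xi^j$ at time $-j\tau$, interpolating linearly in CT, and refine $(k,\tau)$. The signals are uniformly bounded. In CT they are also uniformly Lipschitz and meet the constraints of Definition 3 up to $O(\tau)$. Along a subsequence, $e$ converges and all $n$ signals converge locally uniformly. The constraints pass to the limit, the differential one in integrated form. The limit of $e$ is therefore persistent. ∎

We now compare with estimators that need not be linear, time-invariant or finite-dimensional.

**Definition 4 (Box-Based Estimator).** Consider a causal interval estimator, defined for all plants satisfying (2), with midpoints $\hat x_s$ and widths $e_s$. It is *box-based* if its interval at each time $t$ contains $x'_t$ for every solution on $[0,t]$ of
$$x'^+=Ax'+Wd'+a,\qquad y=Cx'+Vd'+b$$
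that has admissible initial state and noise, and satisfies
$$|a_s-\phi(s,\hat x_s,\hat d)|\le\tfrac12R_f(e_s,\delta),\qquad|b_s-\psi(s,\hat x_s,\hat d)|\le\tfrac12R_h(e_s,\delta).$$
The *nominal run* has $\phi=\psi=0$, with the initial state and noise at the midpoints of their boxes.

Such an estimator may propagate the linear part exactly, using zonotopes, polytopes or time-varying coordinates. It is restricted only in treating the remainders as unknown signals in their boxes. Every stable observer (5) is box-based: repeat the proof of Theorem 1 with $r=2|Sx'-\hat z|$ and with $\bar PG\eta$ as an input.

**Assumption 2 (Nondegenerate Noise).** The matrix $\left[\begin{smallmatrix}W\\V\end{smallmatrix}\right]$ has full row rank, and $\delta>0$.

**Theorem 5 (Performance Limit and Rate).** *Let Assumptions 1 and 2 hold.*

*(i) If a box-based estimator has finite $\bar e=\liminf_{t\to\infty}e_t$ on the nominal run, then the plant is box-detectable and $\bar e\ge e^*(\delta)$.*

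*(ii) If the plant is box-detectable, there is $c_0>0$, depending only on $\mathbf A,\mathbf C,R_f,R_h,\delta$, such that for all $\varepsilon\in(0,1]$,*
$$e^*(\delta)\le e^{k,\tau}(\delta)\le(1+\varepsilon)e^*(\delta)$$
*whenever $k\tau\ge c_0\log(2/\varepsilon)$ and, in CT, $\tau\le\varepsilon/c_0$.*

*Proof.* All norms in this proof are $\infty$-norms.

**Step 1: Signals invisible in the output.** Suppose that $\xi_0=0$ and that, on $[0,t]$,
$$\begin{gathered}\xi^+=A\xi+W\omega+a,\qquad0=C\xi+V\omega+b,\\|\omega_s|\le\delta,\qquad|a_s|\le R_f(e_s,\delta),\qquad|b_s|\le R_h(e_s,\delta).\end{gathered}\tag{17}$$
On the nominal run, both $x\pm\xi/2$ qualify in Definition 4. Hence $e_t\ge|\xi_t|$.

Let $Z$ be a right inverse of $\left[\begin{smallmatrix}W\\V\end{smallmatrix}\right]$, and let $\kappa=\min_i\delta_i/\|Z\|$. A defect of norm at most $\theta\kappa$ in the two equations of (17) can be cancelled by extra noise bounded by $\theta\delta$. In particular, $\xi$ can move from $0$ at time $t-1$ to a fixed small multiple of $\mathbf 1$ at time $t$. Thus $\bar e>0$.

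**Step 2: Parameters.** Choose $\bar r\ge\max\{2\|\bar e\|,\|\delta\|\}$, and choose $\varrho>0$ bounding the norms of $\mathbf A,\mathbf C,R_f,R_h$. Set
$$e=(1+\varepsilon)\bar e,\quad\beta=\varepsilon\min\Big\{\frac12,\frac{\kappa}{12\varrho\bar r}\Big\},\quad\mu=\frac{1+\beta}{1+\varepsilon},\quad c=\min\Big\{1,\frac{\kappa}{3\bar r}\Big\}.$$
Then $1-\mu\ge\varepsilon/4$. Require
$$k\tau>c^{-1}\log(1+1/\beta),\qquad\text{and in CT}\quad\tau\le\frac{\kappa\varepsilon}{24\varrho^2\bar r}.\tag{18}$$

**Step 3: Every solution of (16) has $\xi_i^0<e_i$.** Suppose instead that $\xi_i^0=e_i$. Take any $t$ so large that $e_s\ge(1-\beta)\bar e$ for all $s\ge t-k\tau$. Place $\chi^j$ at time $t-j\tau$. In CT, interpolate $\xi$ linearly, and hold $\omega$ and the residuals
$$a=\tau^{-1}(\xi^{j-1}-\mathbf A_\tau\chi^j),\qquad b=-\mathbf C\chi^j$$
constant until the next grid point.

Multiply all these signals by a scalar ramp $m_s$ that is zero for $s\le t-k\tau$. Afterwards, $m_{s+1}-m_s=c(\mu-m_s)$ in DT, and $\dot m=c(\mu-m)$ in CT. The product satisfies (17) apart from three defects.

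1. The variation of the ramp contributes at most $c(\mu-m_s)\bar r\le(1-m_s)\kappa/3$.
2. In CT, the interpolant has slope at most $2\varrho\bar r$. Interpolation therefore contributes at most $2\varrho^2\bar r\tau\le\kappa\varepsilon/12$.
3. Since $\mu e=(1+\beta)\bar e\le e_s+2\beta\bar e$, clipping $ma$ and $mb$ to their boxes in (17) contributes at most $\beta\varrho\bar r\le\kappa\varepsilon/12$.

Since $1-m_s\ge\varepsilon/4$, the total is at most $(1-m_s)\kappa$. Extra noise bounded by $(1-m_s)\delta$ cancels it, and the total noise remains bounded by $\delta$. Step 1 gives
$$(e_t)_i\ge m_te_i\ge(1+\beta)\big(1-\exp(-ck\tau)\big)\bar e_i$$
for all large $t$. By (18), the factor exceeds 1. This contradicts the definition of $\bar e_i>0$.

**Step 4: Conclusion.** Lemma 3, applied to each row, gives a chain with $Pe+M\delta<e$. By Lemma 2, it is stable and $K\delta<(1+\varepsilon)\bar e$. Theorem 4 and $\varepsilon\to0$ prove (i).

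For (ii), apply the same bound to stable lifted observers whose limits $\bar e$ tend to $e^*(\delta)$. These exist by Theorem 3(ii) and (12). One $\bar r$ serves all of them, and (18) then follows from conditions of the stated form. ∎

Together with Theorem 3(iii), part (i) bounds the gains as well. Under the rank condition, box-based estimators with bounded widths have
$$\sup_{\delta>0}\ \liminf_{t\to\infty}\frac{\|\Lambda e_t\|_p}{\|\delta\|_p}\ge\gamma_p^*$$
on their nominal runs, even if a different estimator is used for each $\delta$.

**Remark 3 (Scope).** Only Theorem 5 and the last inequality use Assumption 2. The lower bound does not cover methods that use local Jacobians, subdivision [20], or the pointwise dependence of the remainder on the state, and these may do better. Likewise, the comparison with [1] concerns the certified gains that [1] optimizes. On a given trajectory its framers may be narrower than their certificate, and they can be intersected with ours.

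## 5 Illustrative Examples

Both examples are worked by hand. They have the form
$$x^+=Ax+\mu(\sin x_2,\,0)+w,\qquad y=\tanh x_1+v,\qquad x\in\mathbb R^2,\quad\mu\ge0.$$
Here $C=R_h^x=[\tfrac12\ \ 0]$, the only nonzero entry of $R_f$ is $\mu$ in position $(1,2)$, and $\Lambda=I$.

Apply [1] after any invertible transformation $S_0$, with any valid Jacobian bounds. The matrices $\tilde A$ and $\tilde B$ bound the derivatives, in the state and in $w$, of
$$Tf-L_\circ h-N\psi_\circ^+=f-L_\circ h-Nh^+.$$
Here $f,h$ are the transformed maps, and $h^+$ is the next value or time derivative of the noise-free output. At $x_2=\pi/2$ and $x_1\to\infty$, the derivatives of the last two terms vanish in both examples. Hence
$$\tilde A\ge|S_0AS_0^{-1}|^*,\qquad\tilde B_w\ge|S_0|,\tag{19}$$
where $\tilde B_w$ is the $w$-block of $\tilde B$.

We also use the planar obstruction (cf. [7]). A real $2\times2$ matrix $B$ with eigenvalues $a\pm\mathrm ib$ has $|B_{12}B_{21}|\ge b^2$. Therefore $|B|^*$ has a real eigenvalue that is at least $a+|b|$.

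### 5.1 CT System Example

Let $A=\left[\begin{smallmatrix}-1&-1\\1&-1\end{smallmatrix}\right]$ and $\mu=1/6$. The eigenvalues are $-1\pm\mathrm i$. By (19), $\tilde A$ is never Hurwitz, so the design of [1] is infeasible for every invertible $S_0$.

Take $\tau=1/2$, $k=4$, $X_j=A_\tau^{j-1}$ and $Y_j=0$. Then $A_\tau^4=-I/4$ and
$$\Omega=\sum_{j=0}^3|A_\tau^j|=\frac14\begin{bmatrix}7&5\\5&7\end{bmatrix},\qquad P=\tfrac14I+\tau\Omega R_f^x,\qquad M=\tau[\Omega\ \ 0].$$
Since $\|\Omega\|_p=3$, we have $\|P\|_p\le1/2$. The $L_1$ and $\mathcal H_\infty$ gains are both at most 3.

### 5.2 DT System Example

Let $A=\alpha\left[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right]$ with $0<\alpha\le1/2$. By (19), $\rho(\tilde A)\ge2\alpha$, so the design of [1] is infeasible at $\alpha=1/2$. For $\alpha<1/2$, its static gain from $w$ in the original coordinates is at least $|S_0^{-1}|(I-\tilde A)^{-1}|S_0|$. Since $|S_0||S_0^{-1}|\ge I$, this matrix has spectral radius at least $1/(1-2\alpha)$. The best gain of [1] thus diverges as $\alpha\uparrow1/2$.

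The chain $k=4$, $X_j=A^{j-1}$, $Y_j=0$ has $P\le\frac14I+\Omega R_f^x$ and $M\le[\Omega\ \ 0]$, with the same matrix $\Omega$. For $\mu=1/12$, both its gains are at most 6 for all $\alpha\le1/2$.

At $\alpha=1/2$, this chain has $\rho(P)=(1+5\mu)/4$, so it is stable exactly when $\mu<3/5$. No lifted design tolerates a stronger nonlinearity. To see this, put $e_i=\sum_{j\ge0}|(A^j)_{i1}|$, so that $e=(7/3,\,5/3)$. Bounded solutions of $\xi^+=A\xi+(u,0)$ on $t\le0$ with $|u|\le1$ satisfy $|\xi|\le e$, and suitable signs of $u$ give $(\xi_0)_i=e_i$. For $\mu\ge3/5$ they meet all the constraints of Definition 3. Thus $e$ is persistent, and Theorem 4 applies.

## 6 Conclusion and Future Work

For bounded Jacobian systems in DT and CT, the transformation, decomposition and gains of a linearly lifted interval observer can be optimized together by a convergent sequence of LPs or SDPs. Box detectability characterizes when this succeeds. Under nondegenerate noise, the limiting performance is also optimal among box-based estimators. It remains open to find the least observer order for a given accuracy, to improve the CT rate, and to obtain comparable guarantees when the Jacobian bounds are updated online.
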